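\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}

\title{StarCert: Sound Multi-Layer Certificates\\ for Dithered KV-Cache Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Runtime certificates for a quantized KV cache bound the error of one attention read. WitCert asked for a sound certificate that composes across layers. We give one for its subtractively dithered quantizer, applied to an exactly prefilled prompt. It needs no exact cache, stored witness, calibration data or Lipschitz constant. The key is a randomized maximum principle. Add logistic imaginary noise to the stored cache and draw a few random complex discs through the result. With probability $1-\delta$, a bound on a given holomorphic map that holds on these discs also holds at the unknown exact cache.

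Three results follow, in exact arithmetic with ideal randomness, for every network built from the usual transformer operations. \emph{Meter}: for a continuation chosen independently of the dither, we bound the final output error in any norm, including total variation. At a cache where the network is analytic with nonzero Jacobian, the ratio of this bound to an oracle bound that uses the exact cache tends to one as the quantization step shrinks. \emph{Gate}: in free-running decoding of any length, with probability $1-\delta$ all tokens emitted before the first alarm are those of the uncompressed model. \emph{Cost}: a disc can be checked with $O(\log\Lambda\log\log\Lambda)$ times the work of a forward pass, where $\Lambda$ bounds the size, dynamic range and actual error amplification of the network on a larger disc. The certificates may abstain, and we make no claim about how often they do so on trained models.
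\end{abstract}

\section{Introduction}
\label{sec:intro}
Long-context decoding keeps a large KV cache, and quantizing that cache can change the answer without warning. Runtime certificates~\cite{calver,witcert,keywi} address this by bounding, for each layer, head and step, how much attention mass the quantizer has moved. A user needs a different statement: that the \emph{output} has not changed.

The two statements are far apart. In WitCert, Wei, Liu, Wang and Wang~\cite{witcert} observe that large local errors are often absorbed downstream, and they list multi-layer composed certificates as their second open problem. Multiplying layerwise bounds does not solve it. A follow-up~\cite{pricing} estimates the resulting constant at $10^{221}$ for a 43-layer model. WitCert also leaves open the validity of its probabilistic certificate in free-running decoding, where queries depend on the dither.

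We avoid layerwise bounds altogether. A decoder holding the exact cache could quantize it afresh a few times, run the whole network, and see how far the output moves. This would account for all cancellation and amplification. The obstacle is that the experiment must be centered at the exact cache. Centering it at the stored cache is unsound (Sec.~\ref{sec:star}).

Our main theorem moves the experiment to points that the decoder can compute. Uniform dither error, completed by an independent logistic imaginary part, is a stopped planar Brownian motion. Such a motion cannot get far from the complement of a pseudoconvex set in which it starts. Its distance is $O(\sqrt{\log N})$ quantization steps, although it travels about $\sqrt N$ steps in a cache of $N$ entries. The complex inputs on which a network satisfies a strict error bound form a pseudoconvex set, whatever its depth. So if the bound fails at the exact cache, it also fails near the completed stored cache, where a random complex line finds the failure.

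\textbf{Terminology.} The \emph{star} is the union of the random discs. The \emph{meter} is a number computed on the star that bounds the output error. The \emph{gate} either certifies a token or raises an \emph{alarm}. Only an alarm requires access to an exact backing store.

Contributions: (1) the maximum principle for subtractive dither (Theorem~\ref{thm:star}); (2) an end-to-end meter for fixed continuations, with no union bound over layers, heads or vocabulary, which matches the exact-cache experiment to first order in the step (Theorem~\ref{thm:meter}); (3) a token gate that is sound in free-running decoding (Theorem~\ref{thm:gate}); (4) a rigorous check of a disc whose overhead is nearly logarithmic in the actual amplification (Theorem~\ref{thm:check}); (5) an example on which the gate succeeds, while every sound gate for nearest or stochastic rounding must abstain with probability at least $1-2\delta$ (Proposition~\ref{prop:sr}). Throughout, the prompt's cache is quantized and the entries of later tokens are not.

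\section{Related Work}
\textbf{Local certificates.} Calver~\cite{calver} gave deterministic runtime bounds for quantized attention. WitCert~\cite{witcert} added residual witnesses and a sub-Gaussian bound for subtractive dither, and KeyWi~\cite{keywi} tightened the witnesses with signed projections. Xie and Alanwar~\cite{xie} treat randomized eviction. These guarantees concern individual attention reads.

\textbf{Output-level guarantees.} The closest work is that of Wei and Liu~\cite{pricing}, who derive a request-level bound from an assumed moment bound on the output-logit error. They calibrate their step budget by comparing repeated rounding draws with exact runs, and they leave open how to obtain it from stored information alone. VeriCache~\cite{vericache} obtains lossless output by verifying against the full cache. Neural network verification~\cite{shi} can cover the entire quantization cell. For a scalar output $F$, any such bound scales to first order with $\|\nabla F\|_1$, whereas dither error scales with $\|\nabla F\|_2$.

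\textbf{Imaginary noise and complex geometry.} Cancelling the bias of Gaussian error with imaginary noise goes back to Stefanski~\cite{stefanski}. The pairing of uniform and imaginary logistic variables is known from moment formulas for Bernoulli polynomials~\cite{sun}. The closest mathematical result is Klartag's theorem~\cite{klartag} that neighborhoods of a complex-analytic set have at least the Gaussian measure of those of a corresponding flat. Lemma~\ref{lem:distance} is a counterpart in codimension one for a non-Gaussian product law, proved through Oka's lemma at the price of a factor $\sqrt{\log N}$. Lemma~\ref{lem:direction} combines classical theorems of Hartogs and P\'olya.

\textbf{Validated numerics.} Estimating rounding error by randomized reruns is the idea of stochastic arithmetic~\cite{vignes}, whose usual justification is a first-order model. Our meter uses the rank argument of conformal prediction~\cite{vovk}. Our disc check combines Taylor arithmetic~\cite{makino}, a Newton--Kantorovich argument and Dixon's randomized norm estimate~\cite{dixon}.

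\section{An Unsound Real Certificate, and a Sound Complex One}
\label{sec:star}
\textbf{Setup and notation.} Let $K\in\mathbb R^N$ collect the exact keys and values of the prompt over all layers. It is arbitrary and fixed. Subtractive dither without clipping stores
\[
\hat K=K+sU,\qquad U\text{ uniform on }[-\tfrac12,\tfrac12]^N,
\]
see~\cite{gray,witcert}. The stored steps may vary between coordinates and depend on $K$. We rescale coordinates to a common step $s$ and absorb the rescaling into the network. Entries kept exactly are constants of the network. Logarithms are natural unless a base is shown. A standard complex Gaussian vector has independent coordinates with density $\pi^{-1}e^{-|z|^2}$.

A \emph{circuit} is a finite sequence of complex \emph{wires}. Each is an input or is computed from earlier wires by one of these operations:
\begin{itemize}
\item an affine combination, a product of two wires, or an exponential;
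\item $z^{-1}$ or $z^{-1/2}$, defined for $\re z>0$;
\item a \emph{selection}, which returns the one-hot vector of the argument with largest real part and is defined when that argument is unique.
\end{itemize}
The \emph{domain} $\Omega_F\subset\C^N$ of a circuit $F$ is the set of inputs at which all operations are defined. It is open, and all wires are holomorphic on it. On real inputs we assume that the arguments of $z^{-1}$ and $z^{-1/2}$ are positive, and we extend $F$ to ties by a fixed rule.

For a given continuation of the prompt, the map from the prompt's cache to the next-token distribution is a circuit. This covers softmax attention, RoPE, RMSNorm, LayerNorm, SiLU and ReLU. The queries, keys and values of the continuation are internal wires, so their dependence on the cache is included. Greedy decoding appends a selection. So does sampling, after adding Gumbel noise to the logits.

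\textbf{The natural attempt.} Let $U_1,\dots,U_n$ be independent copies of $U$. The \emph{oracle meter}
\begin{equation}\label{eq:oracle}
W^*=\max_{i\le n}\|F(K+sU_i)-F(K)\|
\end{equation}
is exceeded by the true error $\|F(\hat K)-F(K)\|$ with probability at most $1/(n+1)$, by exchangeability. It requires $K$, so one is tempted to put $\hat K$ in its place.

\textbf{Counterexample.} Take one head with $N$ quantized logits, all equal to $0$ before quantization, and an unquantized sink with logit $\log N$. The attention on the $N$ tokens relative to the sink is $Z(x)=N^{-1}\sum_te^{x_t}$. Put $\mu=\sinh(s/2)/(s/2)>1$, and let the output token indicate whether $Z<(1+\mu)/2$. As $N\to\infty$,
\[
Z(K)=1,\qquad Z(\hat K)\to\mu,\qquad Z(\hat K+sU_i)\to\mu^2
\]
in probability. The served token is wrong, and all $n$ reruns agree with it. The substituted meter reads $0$ while the true total variation is $1$. No safety factor repairs this.

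\textbf{The replacement.} Fix $\delta\in(0,1)$ and set
\[
R=\sqrt{\log(30N/\delta)\,\log(12/\delta)},\qquad k=\lceil\log_4(3/\delta)\rceil.
\]
The decoder draws $\Gamma\in\mathbb R^N$ with independent coordinates of logistic density $\frac\pi2\cosh^{-2}(\pi y)$. It also draws independent standard complex Gaussian vectors $w_1,\dots,w_k\in\C^N$. The star is
\begin{equation}\label{eq:star}
\St=\bigcup_{j\le k}\{Y+s\zeta w_j:\ \zeta\in\C,\ |\zeta|\le R\},\qquad Y=\hat K+\mathrm i s\Gamma.
\end{equation}
It is compact and connected, and computing it does not require $K$.

\subsection{Circuits have pseudoconvex domains}
A function is \emph{plurisubharmonic} (psh) if it is upper semicontinuous and subharmonic on each complex line; we allow the value $-\infty$. Norms of holomorphic maps are psh, as are finite maxima and decreasing limits of psh functions. An open set $\Omega$, not necessarily connected, is \emph{pseudoconvex} if it has a \emph{barrier}: a continuous psh function tending to $+\infty$ at every point of $\partial\Omega$. We use these standard facts.
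\begin{itemize}
\item[(P1)] Open convex sets are pseudoconvex. So is a finite disjoint union of pseudoconvex sets, and any union of components of one.
\item[(P2)] If $\Omega,\Omega'$ have barriers $u,u'$ and $f$ is holomorphic on $\Omega$, then $f^{-1}(\Omega')$ has the barrier $\max(u,u'\circ f)$. This includes intersections.
\item[(P3)] If $v$ is continuous and psh on $\Omega$, then $\{v<c\}$ has the barrier $\max(u,-\log(c-v))$.
\item[(P4)] (Oka's lemma~\cite[Thm.~2.6.7]{hormander}.) If $\Omega\ne\C^N$ is pseudoconvex and $d$ is the Euclidean distance to its complement, then $-\log d$ is psh on $\Omega$.
\end{itemize}
Each circuit operation is holomorphic on a finite disjoint union of open convex sets. By (P1), (P2) and induction along the wires, \emph{the domain of every circuit is pseudoconvex}. This is where layers compose, and no constant is lost.

\subsection{A maximum principle for subtractive dither}
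\begin{lemma}[Completed dither is stopped Brownian motion]\label{lem:embed}
Let $B$ be a planar Brownian motion from $0$ with standard real and imaginary parts. There is a stopping time $\tau$ such that $B_\tau$ has the law of one coordinate of $U+\mathrm i\Gamma$, and $\E e^{16\tau}<10$.
\end{lemma}
\begin{proof}
We use Dubins' embedding~\cite{dubins}. In stage $j=1,2,\dots$, wait until $\re B$ has moved by $2^{-j-1}$. Let $\tau$ be the total duration. The signs of the moves are independent and fair, and by symmetry they are independent of the durations. Thus $\re B_\tau=\sum_j\pm2^{-j-1}$ is uniform on $[-\frac12,\frac12]$ and independent of $(\tau,\operatorname{Im}B_\tau)$. The exit-time formulas for an interval give
\[
\E e^{\mathrm i\theta\operatorname{Im}B_\tau}=\E e^{-\theta^2\tau/2}
=\prod_{j\ge1}\frac1{\cosh(2^{-j-1}\theta)}=\frac{\theta/2}{\sinh(\theta/2)},
\]
which is the characteristic function of the stated logistic law. They also give $\E e^{\theta^2\tau/2}=(\theta/2)/\sin(\theta/2)$ for $0<\theta<2\pi$. At $\theta=\sqrt{32}$ this is less than $9.2$.
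\end{proof}

\begin{lemma}[Distance]\label{lem:distance}
Let $\Omega$ be pseudoconvex with $K\notin\Omega$, and let $d$ be the distance to $\C^N\setminus\Omega$. Then $\Pr[d(Y)>sR/2]\le2\delta/3$.
\end{lemma}
\begin{proof}
Rescale so that $s=1$. For $A\subset\{1,\dots,N\}$, let $\Delta_A$ be the Laplacian in the real and imaginary parts of the coordinates in $A$. Fix $\lambda>0$ and put $f=I_0(\lambda d)$, where $I_0(x)=\frac1\pi\int_0^\pi e^{x\cos\phi}\,d\phi$. We claim that
\begin{equation}\label{eq:pde}
\Delta_Af\le\lambda^2f\quad\text{on }\C^N\text{ in the sense of distributions.}
\end{equation}

On $\Omega$ put $u=\log d$. Then $\Delta_Au\le0$ by (P4), and $|\nabla u|\le1/d$ almost everywhere because $d$ is $1$-Lipschitz. The function $\psi(u)=I_0(\lambda e^u)$ satisfies $\psi''=\lambda^2e^{2u}\psi$ by Bessel's equation. To handle $\partial\Omega$, take a continuous cutoff $0\le\chi\le1$ equal to $0$ below $\log\varepsilon$ and to $1$ above $\log2\varepsilon$. Define $\psi_\varepsilon$ by $\psi_\varepsilon''=\chi\psi''$ and $\psi_\varepsilon=1$ below $\log\varepsilon$. Since $\psi_\varepsilon'\ge0$, the chain rule gives
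\[
\Delta_A\psi_\varepsilon(u)\le\psi_\varepsilon''(u)/d^2\le\lambda^2f\quad\text{on }\Omega.
\]
This computation is justified by mollifying $u$ locally and passing to the limit. The function $\psi_\varepsilon(\log d)$ extends as the constant $1$ on $\{d<\varepsilon\}$, so the bound by $\lambda^2f$ holds on all of $\C^N$. Finally $1\le\psi_\varepsilon\le\psi$ and $\psi_\varepsilon\to\psi$ pointwise. Dominated convergence proves~\eqref{eq:pde}.

Take independent copies $(B^i,\tau_i)$ from Lemma~\ref{lem:embed} and set $X_t=K+(B^i_{t\wedge\tau_i})_{i\le N}$. We may identify $Y$ with $X_\infty$. Inequality~\eqref{eq:pde} holds pointwise for any mollification $\tilde f$ of $f$. By It\^o's formula, the drift of $\tilde f(X_t)$ is $\frac12\Delta_A\tilde f(X_t)$ with $A=\{i:\tau_i>t\}$. Hence $e^{-\lambda^2t/2}\tilde f(X_t)$ is a nonnegative local supermartingale. Since $f(K)=1$, removing the mollification by Fatou's lemma gives
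\[
\E\,I_0(\lambda d(X_t))\le e^{\lambda^2t/2}.
\]
Restricting the integral to $[0,\pi/4]$ shows that $I_0(x)\ge\frac14e^{x/\sqrt2}$ for $x\ge0$. Markov's inequality with $\lambda=\rho/(\sqrt2\,t)$ then yields $\Pr[d(X_t)>\rho]\le4e^{-\rho^2/(4t)}$. Also $\Pr[X_t\ne Y]\le10Ne^{-16t}$. For $t=\frac1{16}\log(30N/\delta)$ and $\rho=R/2$, both bounds equal $\delta/3$.
\end{proof}

\begin{lemma}[Direction]\label{lem:direction}
Let $\Omega$ be pseudoconvex, and let $y\in\Omega$ have distance $\rho<\infty$ from its complement. For a standard complex Gaussian $w$ and any $r>0$,
\[
\Pr[\,y+\zeta w\in\Omega\text{ for all }|\zeta|\le r\,]\le\rho^2/r^2.
\]
\end{lemma}
\begin{proof}
Put $h(w)=-\log\inf\{|\zeta|:y+\zeta w\notin\Omega\}$. The event is $h(w)<-\log r$, and $h(cw)=h(w)+\log|c|$.

The function $h$ is psh, as in Hartogs' theorem. Indeed, $\{(w,\zeta):y+\zeta w\in\Omega\}$ is pseudoconvex by (P2). The distance from $(w,0)$ to its complement in the norm $(j^2\|w\|_2^2+|\zeta|^2)^{1/2}$ increases to $e^{-h(w)}$ as $j\to\infty$. By (P4), $h$ is a decreasing limit of psh functions.

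After a unitary change of coordinates, $h(e_1)=-\log\rho$. Write $w=te_1+w'$ with $w'\perp e_1$, and condition on $w'$. Let $E$ be a finite union of closed squares in the open set
\[
A=\{t\in\C:h(te_1+w')<-\log r\}.
\]
Let $D$ be the unbounded component of $\C\setminus E$, and let $g$ be its Green function with pole at infinity. Then $g\to0$ on $\partial D\subset E$, and $\log|t|-g(t)\to\log\operatorname{cap}E$ at infinity, where $\operatorname{cap}$ is logarithmic capacity. The function $h(te_1+w')-g(t)$ is subharmonic on $D$. For large $t$ it equals
\[
h(e_1+w'/t)+\log|t|-g(t),
\]
so it extends subharmonically to infinity with value $\log(\operatorname{cap}E/\rho)$. Its upper limits on $\partial D$ are at most $-\log r$. The maximum principle gives $\operatorname{cap}E\le\rho/r$.

P\'olya's inequality states that $\operatorname{area}E\le\pi(\operatorname{cap}E)^2$~\cite[Thm.~5.3.5]{ransford}. Exhausting $A$ gives $\operatorname{area}A\le\pi\rho^2/r^2$, and the density of $t$ is at most $1/\pi$.
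\end{proof}

\begin{theorem}[Maximum principle for subtractive dither]\label{thm:star}
Let $\Omega\subset\C^N$ be pseudoconvex and let $v$ be continuous and psh on $\Omega$. Both may depend on $K$, but not on the randomness of the star.
\begin{itemize}
\item[(a)] If $K\notin\Omega$, then $\Pr[\St\subset\Omega]\le\delta$.
\item[(b)] With probability at least $1-\delta$, the inclusion $\St\subset\Omega$ implies that $K\in\Omega$ and $v(K)\le\max_{\St}v$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:distance}, $d(Y)\le sR/2$ except with probability $2\delta/3$. Given such a point $Y\in\Omega$, Lemma~\ref{lem:direction} shows that each disc lies in $\Omega$ with probability at most $1/4$. These events are conditionally independent, and $4^{-k}\le\delta/3$.

(b) If $K\notin\Omega$, use (a). Otherwise apply (a) to $\{v<v(K)\}$, which is pseudoconvex by (P3) and omits $K$.
\end{proof}

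\section{Two Certificates: an End-to-End Meter and a Token Gate}
\subsection{The meter: any norm on the final output}
Fix a circuit $F$ with values in $\C^V$ and a complex norm on $\C^V$. For the next-token distribution and the norm $\frac12\|\cdot\|_1$, the error is total variation. Draw $U_1,\dots,U_n$ as in~\eqref{eq:oracle}, independently of the star, and define
\begin{equation}\label{eq:meter}
W=\max_{i\le n}\ \max_{x\in\St}\ \|F(x+sU_i)-F(x)\|.
\end{equation}
Set $W=\infty$ if any of these arguments lies outside $\Omega_F$.

\begin{theorem}[Sound and first-order exact meter]\label{thm:meter}
Let $F$ be chosen independently of the dither and of the decoder's draws.
\begin{itemize}
\item[(a)] For every $F$, $K$ and $s$,
\[
\Pr\bigl[\|F(\hat K)-F(K)\|>W\bigr]\le\delta+\frac1{n+1}.
\]
\item[(b)] Let $A\ge1$. Suppose that for all $x\in\St$, $i\le n$ and complex $a,b$ with $|a|,|b|\le A$, the point $K+a(x-K)+bsU_i$ lies in $\Omega_F$, and $\|F-F(K)\|\le H$ there. Then $|W-W^*|\le3H/A^2$.
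\item[(c)] For fixed $F$ and $K\in\Omega_F$ with $F'(K)\ne0$, we have $W/W^*\to1$ almost surely as $s\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Condition on $U_1,\dots,U_n$. The set $\Omega=\Omega_F\cap\bigcap_i(\Omega_F-sU_i)$ is pseudoconvex. On it, $v(x)=\max_i\|F(x+sU_i)-F(x)\|$ is continuous and psh. Theorem~\ref{thm:star}(b) gives $\Pr[W<W^*]\le\delta$. The true error and the $n$ terms of~\eqref{eq:oracle} are independent and identically distributed. So the true error strictly exceeds them all with probability at most $1/(n+1)$.

(b) Put $\phi(a,b)=F(K+a(x-K)+bsU_i)-F(K)$. The map $\phi(a,b)-\phi(a,0)-\phi(0,b)$ has norm at most $3H$ and vanishes on both axes. Schwarz's lemma in each variable bounds it by $3H/A^2$ at $(1,1)$. Its value there is the difference of the vectors in~\eqref{eq:meter} and~\eqref{eq:oracle}.

(c) Fix $U,\Gamma$, the $w_j$ and the $U_i$. Part (b) applies with fixed $H$ and with $A$ proportional to $1/s$, so $W-W^*=O(s^2)$. Meanwhile $W^*=s\max_i\|F'(K)U_i\|+O(s^2)$, and this maximum is almost surely positive.
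\end{proof}

Two remarks. (i) \emph{Cancellation}: the leading term involves the Jacobian of the whole network, so an error that later layers absorb costs nothing at this order. (ii) \emph{Price of soundness}: $R$ does not appear in the leading term. The output may vary considerably over the star, provided that its sensitivity to one more dither stays small.

\subsection{The gate: free-running decoding}
Draw the star once per request. At each step, let $F$ be the circuit that returns the next token given the transcript so far and that step's sampling noise. If $\St\subset\Omega_F$, the gate emits $F(Y)$. Otherwise it raises an alarm, reads the backing store and emits $F(K)$.

A user may insert text that depends arbitrarily on $K$, on private randomness and on earlier tokens, but may not otherwise observe the decoder. The \emph{exact transcript} is the one produced by the uncompressed model with the same sampling noise and the same user.

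\begin{theorem}[Token identity]\label{thm:gate}
For every network and every $K$:
\begin{itemize}
\item[(a)] With probability at least $1-\delta$, all tokens emitted before the first alarm agree with the exact transcript. There is no limit on their number.
\item[(b)] With probability at least $1-T\delta$, the first $T$ tokens agree with it, however many alarms occur.
\item[(c)] Suppose that at some step the star lies in the domain of the logit circuit, and every logit stays within $\omega$ of its value at $Y$. Under Gumbel sampling from these logits, the conditional probability of an alarm at that step is at most $1-e^{-2\omega}$.
\end{itemize}
\end{theorem}
\begin{proof}
For (a) and (b), condition on the randomness of the sampler and the user. The exact transcript and its circuits $F_1,F_2,\dots$ are then fixed. The output of $F_t$ is locally constant. Split its domain into the part $\Omega_t^{=}$ where it returns the exact token and the remainder $\Omega_t^{\ne}$. Both are pseudoconvex by (P1), and $K\notin\Omega_t^{\ne}$.

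If the first wrong token occurs at step $t$, then the gate used $F_t$ at that step. Since the star is connected, $\St\subset\Omega_t^{\ne}$. Theorem~\ref{thm:star}(a) and a union bound prove (b).

If in addition there was no earlier alarm, then $\St$ lies in
\[
D_t=\Omega_1^{=}\cap\dots\cap\Omega_{t-1}^{=}\cap\Omega_t^{\ne}.
\]
The sets $D_t$ are pseudoconvex, pairwise disjoint and omit $K$. Hence $D_1\cup\dots\cup D_T$ is a single pseudoconvex set that omits $K$. Apply Theorem~\ref{thm:star}(a) once and let $T\to\infty$ to obtain (a).

For (c), let $p$ be the softmax of the real parts of the logits at $Y$. There is no alarm if the winner of the Gumbel race at $Y$ leads by more than $2\omega$. This has probability $\sum_vp_v/(p_v+(1-p_v)e^{2\omega})\ge e^{-2\omega}$.
\end{proof}

\section{Implementation: Checking a Whole Disc}
\label{sec:check}
Both certificates quantify over a continuum, and propagating interval bounds along a disc would bring back the product of layerwise constants. Instead we compute truncated power series and validate them afterwards with one random probe.

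\textbf{The check.} Normalize the disc to $y+\zeta w$, $|\zeta|\le1$. Choose $\Lambda\ge2$ that bounds the sum of the absolute values of the coefficients in each affine operation, including the constant term. Put $m=\lceil12\log_2\Lambda\rceil+7$. For a polynomial $p=\sum_jc_j\zeta^j$, write $[p]=\sum_{j\ge1}|c_j|2^j$.
\begin{enumerate}
\item Evaluate the circuit at $y$, and reject if $y\notin\Omega_F$. Replace each selection by the constant it returned. For each losing argument, add a wire holding the winning argument minus the losing one. These wires and the arguments of $z^{-1}$ and $z^{-1/2}$ are the \emph{guards}.
\item Write the resulting circuit, with $M$ wires, as $x=G_\zeta(x)$. The input coordinates of $G_\zeta$ are $y+\zeta w$, and every other coordinate depends only on earlier wires. Draw a fresh standard complex Gaussian $\xi\in\C^M$. Define the \emph{tangents} $\dot x$ by $\dot x=G_\zeta'(x)\dot x+\xi$. Compute the Taylor polynomials $p$ of $x(\zeta)$ and $q$ of $\dot x(\zeta)$ to degree $m$.
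\item Accept if all of the following hold:
\begin{align*}
|p_v(0)|+[p_v],\quad |q_v(0)|+[q_v],\quad|\xi_v|&\le\Lambda&&\text{for every wire }v,\\
\re p_v(0)+[p_v]&\le\log\Lambda&&\text{for every argument }v\text{ of an exponential},\\
\re p_v(0)-[p_v]&\ge2/\Lambda&&\text{for every guard }v.
\end{align*}
\end{enumerate}
The tangents are the response of the whole network to a unit random perturbation of every wire. Their size measures the amplification that actually occurs.

\begin{theorem}[Disc check]\label{thm:check}
In exact arithmetic, the check costs $O(m\log m)$ times one evaluation of the circuit.
\begin{itemize}
\item[(a)] For every circuit and disc, except with probability $M/\Lambda^2$, acceptance implies that the disc lies in $\Omega_F$ and that $\|x(\zeta)-p(\zeta)\|_\infty\le\Lambda^{-6}$ for all $|\zeta|\le1$.
\item[(b)] Suppose the disc $|\zeta|\le8$ lies in $\Omega_F$, all wires and tangents on it and all $\xi_v$ have modulus at most $\Lambda/2$, and every guard has real part at least $6/\Lambda$ at $\zeta=0$. Then the check accepts.
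\end{itemize}
\end{theorem}
\begin{proof}
Products, reciprocals, inverse square roots and exponentials of series truncated at degree $m$ take $O(m\log m)$ operations~\cite{brent}. The tangents require one forward-mode derivative pass. This gives the cost.

(a) All unmarked norms are sup norms or the induced operator norm. The conditions on $p$ do not involve $\xi$, and we may assume that they hold. For $|\zeta|\le2$ and $\|e\|\le1/\Lambda$, every guard of $p(\zeta)+e$ has real part at least $1/\Lambda$. Inspection of each operation gives $\|G_\zeta(p(\zeta)+e)\|\le2\Lambda^2$. Put $J=G_\zeta'(p)$ and $Q(e)=G_\zeta(p+e)-G_\zeta(p)-Je$. Cauchy's estimates give
\[
\|J\|\le2\Lambda^3,\qquad\|Q(e)\|\le4\Lambda^4\|e\|^2\quad\text{for }\|e\|\le1/(2\Lambda).
\]

\emph{Residuals.} The functions $r=G_\zeta(p)-p$ and $\dot r=Jq+\xi-q$ vanish to order $m+1$ at $\zeta=0$. On acceptance, both are bounded by $3\Lambda^4$ for $|\zeta|\le2$. By Schwarz's lemma, for $|\zeta|\le1$,
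\[
\|r\|,\ \|\dot r\|\le3\Lambda^42^{-m-1}\le\epsilon:=1/(64\Lambda^8).
\]

\emph{Amplification.} The matrix $J$ is strictly triangular, so $P=(I-J)^{-1}$ exists. Let $\kappa=\max_{|\zeta|\le1}\|P(\zeta)\|$. This is the $\ell_1$ norm of some row $\beta$ of some $P(\zeta_*)$, chosen independently of $\xi$. Since $\|\beta\|_2\ge\kappa/\sqrt M$, we have $|\beta\cdot\xi|\ge\kappa/\Lambda$ except with probability $M/\Lambda^2$. Outside that event, acceptance and the identity $P\xi=q+P\dot r$ give $\kappa/\Lambda\le\Lambda+\kappa\epsilon$. Hence $\kappa\le2\Lambda^2$.

\emph{The true wires.} Fix $|\zeta|\le1$. The ball $\|e\|\le4\Lambda^2\epsilon=1/(16\Lambda^6)$ is mapped into itself by $e\mapsto P(r+Q(e))$, because
\[
\|P(r+Q(e))\|\le2\Lambda^2(\epsilon+64\Lambda^8\epsilon^2)=4\Lambda^2\epsilon.
\]
Brouwer's theorem gives a fixed point, and it satisfies $p+e=G_\zeta(p+e)$. All guards of $p+e$ have positive real part. Induction along the wires now shows that the original circuit is defined at $y+\zeta w$, makes the same selections as at $y$, and has wires $p+e$.

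(b) Selections are constant on the larger disc, so the guards have positive real part there. Cauchy's estimates give $[p_v],[q_v]\le\Lambda/6$. By Carath\'eodory's inequality, a holomorphic $f$ with positive real part on $|\zeta|\le8$ has Taylor coefficients $|f_j|\le2\cdot8^{-j}\re f(0)$ for $j\ge1$. Its truncation therefore satisfies $[f]\le\frac23\re f(0)$. Apply this to each guard, and to $\log\Lambda-x_v$ for each argument $x_v$ of an exponential.
\end{proof}

\textbf{Assembling the certificates.} The gate runs $k$ checks per step and raises an alarm on any rejection. The meter runs $nk$ checks, on the circuits $x\mapsto F(x+sU_i)-F(x)$, and reports $\infty$ on any rejection. For total variation, an accepted check with output polynomial $\sum_jc_j\zeta^j$ bounds the maximum on its disc by $\frac12\sum_j\|c_j\|_1+V\Lambda^{-6}$.

Theorems~\ref{thm:meter}(a) and~\ref{thm:gate}(a,b) then hold with an additional failure probability of $M/\Lambda^2$ per check. Reducing this term costs only a logarithm. For a fixed circuit and $K\in\Omega_F$, the terms with $j\ge1$ total $O(s^2)$, by the proof of Theorem~\ref{thm:meter}(b) on a larger disc and Cauchy's estimates. Up to the additive $V\Lambda^{-6}$, an accepted meter thus remains exact to first order.

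\section{Analysis}
\subsection{The counterexample, resolved}
Return to the example of Sec.~\ref{sec:star}, with a fixed step satisfying $4s^2\log(12/\delta)<1$. Along a disc, $Z$ is an average of $N$ independent terms $e^{s(U_t+\mathrm i\Gamma_t+\zeta w_t)}$, where $t$ indexes coordinates. Each has mean $\mu\cdot\mu^{-1}\cdot1=1$. For $|\zeta|=2R$ its second moment is at most $e^{s+4s^2R^2}=o(N)$. By Cauchy's formula, $Z\to1$ in probability, uniformly on the star. Likewise $Z(\cdot+sU_i)\to\mu$.

With probability tending to one, the meter therefore reports the true error $1$. The gate certifies the \emph{correct} token, although the ordinary quantized model emits the wrong one. In particular, the method can be informative at a step that does not shrink with $N$.

\subsection{Nearest and stochastic rounding admit no such gate}
WitCert rejects stochastic rounding because of a constant in its variance proxy. End to end there is a stronger obstruction. Call any randomized rule that sees the stored cache \emph{$\delta$-sound} if it either raises an alarm or emits a token, and for every $K$ it emits a wrong token with probability at most $\delta$.

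\begin{proposition}\label{prop:sr}
Let the token indicate whether $N^{-1}\sum_i(x_i-\frac12)^2>\frac18$, and let $K$ be uniform on $\{0,1\}^N$. Nearest and stochastic rounding to the integer grid both store $K$ exactly. Yet for either quantizer, every $\delta$-sound rule raises an alarm with probability at least $1-2\delta$. With subtractive dither of step $1$ and fixed $\delta$, our gate certifies the correct token with probability tending to one as $N\to\infty$.
\end{proposition}
\begin{proof}
The correct token at $K$ is ``yes'', so the rule says ``no'' with probability at most $\delta$. Stochastic rounding of $(\frac12,\dots,\frac12)$ gives a uniform vertex. So does nearest rounding of a uniform point of $\{\frac14,\frac34\}^N$. At all these inputs the correct token is ``no''. Hence the rule says ``yes'' on a uniform vertex with probability at most $\delta$.

On a disc of the star, the statistic is a quadratic polynomial in $\zeta$. Its coefficients have means $\frac14,0,0$, because $U_i$ and $\Gamma_i$ both have variance $1/12$. Their variances are $O(1/N)$. Since $R^2=O(\log N)$, the statistic tends to $\frac14$ in probability, uniformly on the star.
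\end{proof}

\subsection{Scope}
\textbf{What is guaranteed.} Soundness holds for every circuit and every cache, assuming exact arithmetic and ideal randomness. The meter requires a continuation independent of the dither, while the gate does not. The auxiliary random vectors carry no information about the cache, so an implementation would regenerate them from seeds, as WitCert does for its dither.

\textbf{What is not.} We have run no experiments. The certificates abstain whenever a guard vanishes in real part on the star, which includes any change of a ReLU branch or routing decision. They are therefore best suited to dense networks with smooth activations. At $N=10^9$ and $\delta=10^{-2}$, our constants give $k=5$ and $R\approx14$, so the network must remain regular under complex perturbations of about fourteen steps per coordinate. We do not claim that this happens at two or four bits. The series computation has large constants, and the entries of generated tokens must be kept as series or recomputed.

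\subsection{Open problems}
\textbf{(1) The factor $\sqrt{\log N}$.} It enters Lemma~\ref{lem:distance} through the slowest of $N$ stopping times, and we do not know whether it is necessary. \textbf{(2) Harmless branches.} Can a sound certificate tolerate ReLU or routing changes that have little effect on the output? \textbf{(3) Long generations.} Can the state needed for generated tokens be compressed as well as the prompt's cache?

\section{Conclusion}
A subtractively dithered prompt cache contains enough information to certify the output of the whole network. A logistic imaginary part turns its error into stopped Brownian motion, and pseudoconvexity then transfers bounds from a few computable discs to the exact cache. Pseudoconvexity survives composition without loss, so depth does not enter the failure probability. The resulting meter matches an exact-cache oracle to first order, and the resulting gate certifies tokens in free-running decoding.

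\end{document}
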